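# STRONG CONVERGENCE THEOREM FOR REDUNDANT FINITE FAMILIES OF EQUILIBRIUM PROBLEMS AND DEMICONTRACTIVE OPERATORS WITH CORRUPTED EVALUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ pseudomonotone equilibrium problems and demicontractive fixed point problems with a common solution in a real Hilbert space, under the usual weak continuity, bounded subgradient and demiclosedness conditions. Whenever the problems are evaluated at a point, up to $b$ of the results may be replaced by arbitrary vectors, and the affected problems may change from round to round. We give a line search viscosity method that still converges strongly, provided that any $m-r$ of the problems determine the common solution set, for a known $r\ge 2b$. No error bound is needed. The case $b=r=0$ gives the conclusion of a theorem of Chugh, Batra, Kumar and Rehman, and for $r<2b$ no method works for all such families. For $b\ge1$ the method has exponential cost. We prove that this is unavoidable in $\ell^2$, and that the exponent of our search procedure is optimal up to a factor $O(\log(r+1))$.

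**Keywords.** Equilibrium problem, Demicontractive operator, Line search, Viscosity method, Byzantine faults, Oracle complexity.

**2020 Mathematics Subject Classification.** 47H09, 47J25, 65K15, 68Q25, 90C33

## 1. Introduction

The equilibrium problem of Blum and Oettli [1] provides one language for convex minimization, variational inequalities and Nash games. Let $Q$ be a nonempty closed convex subset of a real Hilbert space $H$. Given bifunctions $h_j:Q\times Q\to\mathbb R$ and operators $S_k:H\to H$, we look for $z\in Q$ such that
$$h_j(z,y)\ge0\quad(y\in Q,\ 1\le j\le N),\qquad S_kz=z\quad(1\le k\le M).\tag{1.1}$$
We put $m=N+M$ and denote the solution set of (1.1) by $\Gamma$.

Tran et al. [2] treated pseudomonotone bifunctions by an Armijo line search, and Jolaoso et al. [3] developed a parallel version for (1.1). Chugh, Batra, Kumar and Rehman [4, Theorem 3.6] combined the line search with Moudafi's viscosity step [5]. They obtained strong convergence for pseudomonotone $h_j$ and demicontractive $S_k$.

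Results of this type have been extended in several directions. Bauschke et al. [6] avoid demiclosedness, and Dinh et al. [7] avoid generalized monotonicity and joint weak continuity. Uba [8] treats countable families, and Madariaga [9] treats randomly sampled ones. These extensions are independent of ours, and none of them allows persistent errors of arbitrary size.

In a parallel method the problems are handled by different processors, some of which may return arbitrary answers. Such faults are called Byzantine [10], and mobile [11] if they move between processors. For convex minimization with a fixed set of $b$ faulty processors, Gupta and Vaidya [12] identified the necessary condition: any $m-2b$ of the sound problems must determine the solution set. Its sufficiency is proved by comparing the minimizers of subfamilies [13], which relies on the faulty set being fixed.

Iterative methods instead discard suspicious answers at each step. Examples are the gradient filters of [12, 13], the projection method of [14], and the quantile Kaczmarz method [15], which also tolerates changing corruptions [16]. Their convergence theorems need strong convexity or linear regularity, together with a bound on $b/m$ that depends on the conditioning. Pseudomonotone and demicontractive problems need not have any finite condition number.

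In this paper we extend [4, Theorem 3.6] to mobile faults, using a different algorithm. We assume that $\Gamma\ne\emptyset$, that each $h_j$ satisfies Assumption 1 below, and that each $S_k$ is demicontractive with $I-S_k$ demiclosed at zero. In one *round* all problems are evaluated at a common point, and at most $b$ answers are false. Our results are as follows.

1. If any $m-r$ of the problems determine $\Gamma$, for a known $r\ge2b$, the method converges strongly to the viscosity solution. No error bound, compactness or Lipschitz condition is used. For $b=r=0$ the condition on $\Gamma$ holds automatically.
2. The inequality $r\ge2b$ cannot be weakened.
3. Let $r\ge 2b$, let $R$ be a known bound for the initial distance to $\Gamma$, and put $X=\big(\frac{bR}{(r+1)\varepsilon}\big)^2$. A point at which all but $r$ of the residuals are at most $\varepsilon$ is found within $(1+4R^2/\varepsilon^2)(r+1)^{320X}$ rounds.
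4. In $\ell^2$, every deterministic method needs at least $2^{X/400-2}-1$ rounds for that task in the worst case. A similar bound holds for randomized methods.

To our knowledge, statements 1, 3 and 4 are new for $b\ge1$. Statement 2 is the indistinguishability argument of [12].

We also borrow several tools. The line search comes from [2, 4], and the alternation between feasibility steps and objective steps goes back to Polyak [17]. The budget on squared step lengths is the perceptron argument [18]. Enumerating the positions of a few corrections is familiar from online learning [19], and the lower bound uses a resisting oracle in the sense of [20]. The exponent in statement 3 comes from an additional observation: a false answer that spoils the average becomes a long correct step when it is reversed.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $P_C$ for the metric projection onto $C$, and $\mathbb B(p,R)$ for a closed ball.

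**Definition 2.1.** A bifunction $h:Q\times Q\to\mathbb R$ is

(i) *pseudomonotone* if $h(x,y)\ge0$ implies $h(y,x)\le0$;

(ii) *monotone* if $h(x,y)+h(y,x)\le0$ for all $x,y\in Q$.

We put $EP(h,Q)=\{z\in Q: h(z,y)\ge0\text{ for all }y\in Q\}$.

**Definition 2.2.** Let $S:H\to H$ and $\eta,\delta\in[0,1)$.

(i) $S$ is *$\eta$-demicontractive* if $\operatorname{Fix}(S)\neq\emptyset$ and $\|Sx-z\|^2\le\|x-z\|^2+\eta\|x-Sx\|^2$ for all $x\in H$, $z\in\operatorname{Fix}(S)$.

(ii) $I-S$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $Sx=x$.

(iii) $S$ is a *$\delta$-contraction* if $\|Sx-Sy\|\le\delta\|x-y\|$ for all $x,y\in H$.

**Definition 2.3.** Put $F_j=EP(h_j,Q)$ and $F_{N+k}=Q\cap\operatorname{Fix}(S_k)$, so that $\Gamma=\bigcap_{i=1}^mF_i$. Let $0\le r<m$. Following [12], we call (1.1) *$r$-redundant* if $\bigcap_{i\in J}F_i=\Gamma$ for every set $J$ of $m-r$ indices.

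**Example 2.4.** Every family is $0$-redundant. Consider $m$ hyperplanes in $\mathbb R^d$ with a common point, where $m\ge d$ and any $d$ normals are independent. The projections onto them form an $(m-d)$-redundant family.

The next two lemmas are standard.

**Lemma 2.5.** *Let $\phi$ be a $\delta$-contraction and $A=I-\phi$. Then $A$ is $2$-Lipschitz and*
$$\langle Ax-Ay,x-y\rangle\ge(1-\delta)\|x-y\|^2.\tag{2.1}$$
*If $C$ is nonempty, closed and convex, then $P_C\phi$ has a unique fixed point. It is the unique $z\in C$ with $\langle Az,y-z\rangle\ge0$ for all $y\in C$.*

*Proof.* Use the Cauchy–Schwarz inequality, Banach's contraction principle and the variational characterization of $P_C$. ∎

**Lemma 2.6** (Minty). *Let $h$ vanish on the diagonal, be continuous in its first variable and be convex in its second. If $z\in Q$ and $h(y,z)\le0$ for all $y\in Q$, then $z\in EP(h,Q)$.*

*Proof.* For $y\in Q$ and $0<\theta<1$ put $y_\theta=z+\theta(y-z)$. Then
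$$0=h(y_\theta,y_\theta)\le(1-\theta)h(y_\theta,z)+\theta h(y_\theta,y).$$
Hence $h(y_\theta,y)\ge0$. Let $\theta\to0$. ∎

The lower bound uses a version of the usual greedy partition of a tree. For a vertex $\nu$ of a finite complete binary tree, let $\Lambda_\nu$ be the set of leaves at or below $\nu$.

**Lemma 2.7.** *Let $k\ge1$ be an integer, and let $\mu$ be a probability measure on the leaves giving each leaf mass less than $1/(4k)$. Then there are $k$ disjoint sets of leaves, each of mass at least $1/(4k)$, and each of the form $\Lambda_\nu$ or $\Lambda_\nu\setminus\Lambda_{\nu'}$ with $\nu'$ strictly below $\nu$.*

*Proof.* Put $\tau=1/(4k)$. While the remaining leaves have mass at least $\tau$, mark a deepest vertex whose remaining leaves have mass at least $\tau$, and remove those leaves as one piece. The marked vertex is not a leaf, and each of its two children carries remaining mass less than $\tau$. So each piece has mass in $[\tau,2\tau)$. If $p$ pieces are removed, then $1<2\tau p+\tau$, which gives $p\ge2k$.

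The piece of a marked vertex $\nu$ is $\Lambda_\nu$ minus the sets $\Lambda_{\nu'}$, where $\nu'$ ranges over the marked vertices whose nearest marked proper ancestor is $\nu$. Each marked vertex occurs as such a $\nu'$ at most once. Hence at most $p/2$ pieces have two or more sets subtracted. At least $p/2\ge k$ pieces therefore have the required form. ∎

**Assumption 1.** The bifunction $h$ has the following properties.

1. $h$ is pseudomonotone and $h(x,x)=0$ for all $x\in Q$.
2. Each $h(x,\cdot)$ is convex and subdifferentiable on $Q$. A subgradient $g(x)$ of $h(x,\cdot)$ at $x$ is selected so that $g$ is bounded on bounded sets.
3. $h(x_n,y_n)-h(v_n,y_n)\to0$ for all bounded sequences $\{x_n\},\{v_n\},\{y_n\}$ in $Q$ with $\|x_n-v_n\|\to0$.
4. Either each $h(\cdot,y)$ is sequentially weakly upper semicontinuous, or $h$ is monotone.

**Remark 2.8.** Joint sequential weak continuity implies conditions 3 and 4. Assumption 1 of [4] asks only for continuity in the first variable. However, the proof there uses weak continuity in (3.59) and (3.64), and a uniform bound for the subgradients in (3.46). For separable $Q$, Remark 3.7 removes these extra requirements.

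## 3. Main Results

Throughout this section, each $h_j$ satisfies Assumption 1 with selection $g_j$. Each $S_k$ is $\eta$-demicontractive with $I-S_k$ demiclosed at zero, and $\Gamma\neq\emptyset$. Either $N$ or $M$ may be zero. We fix a $\delta$-contraction $\phi:H\to H$ and put $A=I-\phi$.

We first describe what a correct evaluation returns.

**Algorithm 3.1** (corrections at $x\in Q$). Fix $\kappa>0$ and $\alpha,\rho\in(0,1)$.

*Step 1.* For $1\le j\le N$ compute
$$u^j=\operatorname{argmin}\Big\{h_j(x,y)+\frac1{2\kappa}\|y-x\|^2:y\in Q\Big\}.$$
If $u^j=x$, put $c_j(x)=0$.

*Step 2.* If $u^j\neq x$, find the least integer $l\ge1$ for which $v^j=x+\rho^l(u^j-x)$ satisfies
$$h_j(v^j,u^j)\le-\frac{\alpha}{2\kappa}\|x-u^j\|^2,\tag{3.1}$$
and put
$$c_j(x)=-\frac{\langle g_j(v^j),x-v^j\rangle}{\|g_j(v^j)\|^2}\,g_j(v^j).$$

*Step 3.* For $1\le k\le M$ put $c_{N+k}(x)=\frac{1-\eta}{2}(S_kx-x)$.

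In a **round**, a method submits a point $x\in Q$ and receives replies $\tilde c_1,\dots,\tilde c_m\in H$. Reply $i$ is *true* if $\tilde c_i=c_i(x)$, and *false* otherwise. Our only assumption on the replies is that
$$\text{at most }b\text{ replies in each round are false.}\tag{3.2}$$
The false indices and vectors may depend on the point, the past, the problem and the method.

Let $\operatorname{res}_r(x)$ be the $(r+1)$-th largest of the numbers $\|c_1(x)\|,\dots,\|c_m(x)\|$. Thus $\operatorname{res}_r(x)\le\varepsilon$ means that at least $m-r$ of the true corrections have norm at most $\varepsilon$.

Fix integers $b,r$ with $0\le2b\le r<m$, and put
$$s=r+1-b,\qquad\beta=\frac b{r+1}.$$
Note that $s\ge b+1$. For $b\ge1$ define the signed step factor
$$L=\begin{cases}1,&s\le4b,\\ -s/(4b),&s>4b.\end{cases}$$

**Algorithm 3.2** ($\operatorname{Search}(p,R,\varepsilon)$, where $p\in Q$ and $R,\varepsilon>0$). Put $\Pi=P_{\mathbb B(p,R)}\circ P_Q$. The procedure builds a tree of pairs $(x,w)$, starting from the root $(p,0)$, and a set $Y$ that is initially empty. Each node $(x,w)$ is processed once, as follows.

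*Step 1.* Run one round at $x$.

*Step 2.* If fewer than $s$ replies have norm greater than $\varepsilon$, add $x$ to $Y$ and put
$$a=\frac{\phi(x)-x}{\|\phi(x)-x\|},$$
with $a=0$ if $\phi(x)=x$.

*Step 3.* Otherwise, normalize the $s$ longest replies to unit vectors $a_1,\dots,a_s$ and put $a=\frac1s\sum_ia_i$. If $b\ge1$, create the *exceptional* children
$$\big(\Pi(x+L\varepsilon a_i),\ w+L^2\varepsilon^2\big),\qquad1\le i\le s.$$

*Step 4.* In either case, create the *ordinary* child
$$\big(\Pi(x+\tfrac\varepsilon2a),\ w+\tfrac{\varepsilon^2}4\big).$$

Children whose second entry exceeds $R^2$ are discarded. When all nodes have been processed, return $Y$.

Since $p\in Q$ and $Q$ is convex, $\Pi$ maps $H$ into $Q\cap\mathbb B(p,R)$. It is nonexpansive and fixes every point of that set.

**Algorithm 3.3.** Choose $t_0\in Q$, $R_1>0$ and positive numbers $\varepsilon_n\to0$. For $n\ge1$ proceed as follows.

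*Step 1.* Compute $Y_n=\operatorname{Search}(t_0,R_n,\varepsilon_n)$. If $Y_n=\emptyset$, double $R_n$ and repeat this step.

*Step 2.* Let $t_n$ minimize over the finite set $Y_n$ the function
$$G_n(t)=\max_{y\in Y_n}\langle At,t-y\rangle.$$

*Step 3.* Put $R_{n+1}=2R_n$ if $\|t_n-t_0\|>R_n/2$, and $R_{n+1}=R_n$ otherwise.

The first lemma is the standard analysis of the line search; compare [2, 4].

**Lemma 3.4.** *Algorithm 3.1 is well defined, and the following hold for $1\le i\le m$.*

(i) *$\langle c_i(x),z-x\rangle\ge\|c_i(x)\|^2$ for all $x\in Q$ and $z\in F_i$.*

(ii) *If $x_n\in Q$, $x_n\rightharpoonup x$ and $c_i(x_n)\to0$, then $x\in F_i$.*

(iii) *$F_i$ is closed and convex.*

*Proof.* Expanding the demicontractive inequality gives
$$\langle S_kx-x,z-x\rangle\ge\tfrac{1-\eta}2\|S_kx-x\|^2.$$
This is (i) for $i=N+k$, and (ii) is demiclosedness.

Now consider a bifunction and omit its index. By subdifferentiability, $h(x,\cdot)$ is weakly lower semicontinuous on $Q$ and has a continuous affine minorant. So $u$ exists, is unique, and satisfies
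$$h(x,y)-h(x,u)\ge\kappa^{-1}\langle x-u,y-u\rangle\qquad(y\in Q).\tag{3.3}$$
Put $d=\|x-u\|$. Taking $y=x$ and using the subgradient $g(x)$, we get
$$-\|g(x)\|\,d\le h(x,u)\le-d^2/\kappa.\tag{3.4}$$

If $d=0$, then (i) is trivial, so let $d>0$. Condition 3 makes $h(\cdot,u)$ continuous, and so (3.4) shows that (3.1) holds for large $l$. Let $\theta=\rho^l$ be the accepted value. Since $x-v=\frac\theta{1-\theta}(v-u)$ and $\langle g(v),u-v\rangle\le h(v,u)$,
$$\langle g(v),x-v\rangle\ge\frac{\theta\alpha}{2\kappa}d^2>0.\tag{3.5}$$
In particular $g(v)\neq0$. For $z\in EP(h,Q)$, pseudomonotonicity gives $\langle g(v),z-v\rangle\le h(v,z)\le0$. Hence $\langle g(v),x-z\rangle\ge\langle g(v),x-v\rangle$, which yields (i).

For (ii), let $u_n,v_n,d_n,\theta_n$ correspond to $x_n$. By (3.4), $d_n\le\kappa\|g(x_n)\|$, so $u_n$, $v_n$ and $g(v_n)$ are bounded.

Suppose that $d_n\ge\bar d>0$ along a subsequence. The left side of (3.5) equals $\|c(x_n)\|\,\|g(v_n)\|$, so $\theta_n\to0$ along it. For large $n$ the point $v_n'=x_n+\rho^{-1}\theta_n(u_n-x_n)$ was therefore tested and rejected. By (3.4),
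$$h(v_n',u_n)-h(x_n,u_n)>\bar d^{\,2}/(2\kappa).$$
Since $\|v_n'-x_n\|\to0$, this contradicts condition 3. Hence $d_n\to0$.

Now (3.3) and (3.4) give $\liminf_nh(x_n,y)\ge0$ for each $y\in Q$. Under weak upper semicontinuity it follows that $h(x,y)\ge0$. Under monotonicity we get $h(y,x)\le\liminf_nh(y,x_n)\le0$, and Lemma 2.6 applies. This proves (ii).

Finally, $F_i$ is exactly the set of $z\in Q$ that satisfy the inequality in (i) for every $x\in Q$. Indeed, for such a $z$ the choice $x=z$ gives $c_i(z)=0$, and then $z\in F_i$ by (ii). This proves (iii). ∎

For $\tau>0$ put
$$T(\tau)=(1+4\tau^2)(r+1)^{320\beta^2\tau^2}.$$

**Lemma 3.5.** *Under (3.2), $\operatorname{Search}(p,R,\varepsilon)$ has the following properties.*

(i) *It uses at most $T(R/\varepsilon)$ rounds.*

(ii) *Every $y\in Y$ satisfies $\operatorname{res}_r(y)\le\varepsilon$.*

(iii) *For every $z\in\Gamma\cap\mathbb B(p,R)$ there is $y\in Y$ with*
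$$\|y-z\|\le\|p-z\|\qquad\text{and}\qquad\langle Ay,y-z\rangle\le\tfrac\varepsilon2\|Ay\|.\tag{3.6}$$

*Proof.* (i) Every step adds at least $\varepsilon^2/4$ to $w$, so a path from the root has length at most $K=4R^2/\varepsilon^2$. If $b=0$, the tree is a single path and we are done.

Let $b\ge1$. A path contains at most $E=R^2/(L\varepsilon)^2$ exceptional steps. Put $\vartheta=1/(4sL^2)\le1$. The number of nodes of depth $n\le K$ is at most
$$\sum_{j\le E}\binom njs^j\le\vartheta^{-E}(1+\vartheta s)^n\le\vartheta^{-E}\exp(\vartheta sK)=(4\mathrm e\,sL^2)^E.$$
Since $|L|\le s\le r$ and $r\ge2$, we have $4\mathrm e\,sL^2\le11r^3\le(r+1)^5$. Also $|L|\ge s/(4b)\ge1/(8\beta)$, so $E\le64\beta^2R^2/\varepsilon^2$. Summing over the at most $K+1$ depths proves (i).

(ii) When $y$ was added to $Y$, at most $s-1=r-b$ replies had norm greater than $\varepsilon$. By (3.2), at most $r$ of the vectors $c_i(y)$ have norm greater than $\varepsilon$.

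(iii) If $\|a'\|\le1$, $\theta>0$ and $\langle a',z-x\rangle\ge\theta$, then
$$\|\Pi(x+\theta a')-z\|^2\le\|x-z\|^2-2\theta\langle a',z-x\rangle+\theta^2\le\|x-z\|^2-\theta^2.\tag{3.7}$$
Call a pair $(x,w)$ *good* if $\|x-z\|^2+w\le\|p-z\|^2$. The root is good, and a good child is never discarded. Choose a good node $(x,w)$ with the largest $w$. It has no good child.

Suppose that this node was handled by Step 3. By Lemma 3.4(i), every $a_i$ that comes from a true reply satisfies
$$\langle a_i,z-x\rangle>\varepsilon.\tag{3.8}$$
The ordinary child is not good, so (3.7) gives
$$\sum_{i=1}^s\langle a_i,z-x\rangle<\frac{s\varepsilon}2.\tag{3.9}$$
Thus some selected reply is false, and $b\ge1$.

*Case 1: $s\le4b$.* Since $s\ge b+1$, some selected reply is true. By (3.7) and (3.8), its exceptional child is good.

*Case 2: $s>4b$.* By (3.8) and (3.9), the sum of $\langle a_i,z-x\rangle$ over the false selected replies is less than
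$$\frac{s\varepsilon}2-(s-b)\varepsilon<-\frac{s\varepsilon}4.$$
There are at most $b$ of them, so one satisfies $\langle-a_i,z-x\rangle\ge s\varepsilon/(4b)=|L|\varepsilon$. By (3.7) with $a'=-a_i$ and $\theta=|L|\varepsilon$, its exceptional child is good.

Both cases are impossible. So the node was handled by Step 2, and $x\in Y$. The first inequality in (3.6) holds for $y=x$ because the node is good. If the second failed, then $Ax\ne0$ and $\langle a,z-x\rangle>\varepsilon/2$, so the ordinary child would be good. ∎

**Theorem 3.6.** *Let each $h_j$ satisfy Assumption 1, let each $S_k$ be $\eta$-demicontractive with $I-S_k$ demiclosed at zero, and let $\Gamma\neq\emptyset$. Let $0\le2b\le r<m$ and assume (3.2). Let $q$ be the fixed point of $P_\Gamma\phi$, and put*
$$K_0=\|At_0\|+4\|t_0-q\|,\qquad\bar R=\max\Big\{R_1,\frac{128K_0}{1-\delta}\Big\}.$$

(i) *Algorithm 3.3 is well defined, and its radii never exceed $\bar R$. Each search in iteration $n$ uses at most $T(\bar R/\varepsilon_n)$ rounds. In the whole run, Step 1 is repeated at most $\log_2(\bar R/R_1)$ times.*

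(ii) *$\operatorname{res}_r(t_n)\le\varepsilon_n$ for all $n\ge1$, and every weak cluster point of $\{t_n\}$ solves at least $m-r$ of the problems.*

(iii) *If (1.1) is $r$-redundant, then $\{t_n\}$ converges strongly to $q$.*

*Proof.* The point $q$ exists by Lemmas 3.4(iii) and 2.5. By (2.1) and the choice of $t_n$, every $y\in Y_n$ satisfies
$$(1-\delta)\|t_n-y\|^2\le\langle At_n,t_n-y\rangle+\langle Ay,y-t_n\rangle\le G_n(t_n)+G_n(y)\le2G_n(y).\tag{3.10}$$

(i) Put $d=\|t_0-q\|$, and consider a search with radius $R_n\ge64K_0/(1-\delta)$. Then $R_n\ge d$, so Lemma 3.5(iii) gives $y\in Y_n$ with $\|y-q\|\le d$. In particular $Y_n\ne\emptyset$.

Moreover $\|y-t_0\|\le2d$, so $\|Ay\|\le K_0$ and $G_n(y)\le2K_0R_n$. By (3.10),
$$\|t_n-t_0\|\le2d+2\sqrt{\frac{K_0R_n}{1-\delta}}\le\frac{R_n}4+\frac{R_n}4.$$
Such a radius is therefore never doubled, in either Step 1 or Step 3. Together with Lemma 3.5(i), this proves (i).

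(ii) The residual bound is Lemma 3.5(ii). Let $n_l\to\infty$, $y_l\in Y_{n_l}$ and $y_l\rightharpoonup y$. There are finitely many sets of $m-r$ indices. So, along a subsequence, one such set $J$ satisfies $\|c_i(y_l)\|\le\varepsilon_{n_l}$ for all $i\in J$. Lemma 3.4(ii) gives
$$y\in\bigcap_{i\in J}F_i.\tag{3.11}$$
Taking $y_l=t_{n_l}$ proves (ii).

(iii) By (i), there is $R$ such that, for all large $n$,
$$R_n=R\qquad\text{and}\qquad\|t_n-t_0\|\le R/2.\tag{3.12}$$
We consider only such $n$. Put $\Gamma_R=\Gamma\cap\mathbb B(t_0,R)$. By redundancy, every weak limit $y$ as in (3.11) belongs to $\Gamma_R$. Since $\{t_n\}$ is bounded, $\Gamma_R\neq\emptyset$. Lemma 2.5 gives $z\in\Gamma_R$ with
$$\langle Az,y-z\rangle\ge0\qquad(y\in\Gamma_R).\tag{3.13}$$

Define
$$\omega_n=\max\Big\{0,\ \max_{y\in Y_n}\langle Az,z-y\rangle\Big\}.$$
Then $\omega_n\to0$. Otherwise a subsequence of maximizers would converge weakly to some $y\in\Gamma_R$ with $\langle Az,z-y\rangle>0$, contrary to (3.13).

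Apply Lemma 3.5(iii) to $z$, and let $y_n\in Y_n$ be the resulting point. The sequence $\{Ay_n\}$ is bounded. By (2.1) and (3.6),
$$(1-\delta)\|y_n-z\|^2\le\langle Ay_n,y_n-z\rangle+\langle Az,z-y_n\rangle\le\tfrac{\varepsilon_n}2\|Ay_n\|+\omega_n\to0.$$
For every $y\in Y_n$,
$$\begin{aligned}\langle Ay_n,y_n-y\rangle&=\langle Ay_n,y_n-z\rangle+\langle Ay_n-Az,z-y\rangle+\langle Az,z-y\rangle\\&\le(\|Ay_n\|+4R)\|y_n-z\|+\omega_n.\end{aligned}$$
Hence $G_n(y_n)\to0$. By (3.10), $\|t_n-y_n\|\to0$, and so $t_n\to z$.

Finally, (3.12) gives $\|z-t_0\|\le R/2$. For any $y\in\Gamma$ and small $\theta>0$, the point $z+\theta(y-z)$ therefore lies in $\Gamma_R$. So (3.13) holds for all $y\in\Gamma$, and $z=q$ by Lemma 2.5. ∎

**Remark 3.7.** Suppose that $Q$ has a dense sequence $\{v_l\}$. Let $h_j$ be pseudomonotone, zero on the diagonal, norm continuous in the first variable, and convex and lower semicontinuous in the second. Then Theorem 3.6 remains true if the line search is replaced as follows.

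Put $C_l=\{y\in Q:h_j(v_l,y)\le0\}$. In iteration $n$ use $c_j(x)=P_{C_l}x-x$, where $C_l$ is farthest from $x$ among $C_1,\dots,C_n$.

By pseudomonotonicity, continuity and Lemma 2.6, $F_j=\bigcap_lC_l$. This gives Lemma 3.4(i) and (iii). Lemma 3.4(ii) is needed only in (3.11), where the iteration numbers tend to infinity. There the distances to each fixed $C_l$ tend to zero, so the weak limit lies in $F_j$.

We now show that neither the redundancy nor the exponential cost can be avoided. A *method* knows $H,Q,m,r,b,\eta$ and the required accuracy. It chooses its submitted points and its output in $Q$ as arbitrary functions of the earlier replies.

**Theorem 3.8.** *Let $b\ge1$ and $0\le r<m$. Consider families with $N=0$ and $\eta=0$ that satisfy the hypotheses on $S_k$ and $\Gamma$ in Theorem 3.6.*

(i) *If $r<2b$, no method converges to a point of $\Gamma$ for all $r$-redundant families and all replies obeying (3.2), even when $H=Q=\mathbb R$.*

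(ii) *Let $r\ge2b$, $H=\ell^2$ and $Q=\mathbb B(0,R)$, and suppose that*
$$D=\Big\lfloor\frac{\beta^2R^2}{400\,\varepsilon^2}\Big\rfloor\ge1.$$
*There are $2^{D-1}$ $r$-redundant families, with replies that obey (3.2) and depend only on the submitted point, having the following property. A deterministic method using at most $n$ rounds outputs a point with $\operatorname{res}_r\le\varepsilon$ for at most $n+1$ of them.*

*Consequently, a deterministic method that always succeeds needs at least $2^{D-1}-1$ rounds in the worst case. A randomized method using at most $n$ rounds has success probability at most $(n+1)2^{1-D}$ on one of these families.*

*Proof.* (i) Consider two families. In the first, $S_i\equiv1$ for $i\le r+1$. In the second, $S_i\equiv-1$ for $i\le r+1$. In both, $S_i=I$ for $i>r+1$. Both are $r$-redundant, with solution sets $\{1\}$ and $\{-1\}$.

Answer according to the first family for $i\le b$, and according to the second for $i>b$. Since $r+1\le2b$, these replies obey (3.2) for both families. The method produces the same sequence for both, so it fails for one.

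(ii) Put $k=\lceil1/\beta\rceil$. Since $1/\beta>2$, we have $3\le k\le3/(2\beta)$. Take a complete binary tree with $D$ levels, and hence $2^{D-1}$ leaves. Assign orthonormal vectors $e_\nu\in\ell^2$ to its vertices. For each leaf $\lambda$ put
$$z_\lambda=\gamma\sum_{\nu:\ \lambda\in\Lambda_\nu}e_\nu,\qquad\text{where }\gamma=\frac R{\sqrt D}.$$
Then $\|z_\lambda\|=R$. Put $\sigma=\gamma/(12k)$, so that $\sigma\ge\beta R/(18\sqrt D)>\varepsilon$.

We first attach to each $x\in H$ a leaf $\lambda(x)$ and unit vectors $a_1(x),\dots,a_k(x)$ such that, for every leaf $\lambda\ne\lambda(x)$,
$$\langle a_j(x),z_\lambda-x\rangle\ge\sigma\quad\text{for all but at most one }j.\tag{3.14}$$
Let $x'$ be the projection of $x$ onto the convex hull of the points $z_\lambda$. Write $x'=\sum_\lambda\mu_\lambda z_\lambda$, where $\mu$ is a probability measure on the leaves. In Cases 1 and 3 below, the leaf $\lambda(x)$ is arbitrary.

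*Case 1: $\|x-x'\|\ge\sigma$.* Let every $a_j(x)$ be $(x'-x)/\|x'-x\|$. The projection inequality gives $\langle a_j(x),z_\lambda-x\rangle\ge\sigma$ for all $j$ and $\lambda$.

*Case 2: $\|x-x'\|<\sigma$, and some leaf has mass at least $1/(4k)$.* Let $\lambda(x)$ be such a leaf, and let every $a_j(x)$ be $-e_{\lambda(x)}$. For $\lambda\ne\lambda(x)$,
$$\langle a_j(x),z_\lambda-x\rangle=\langle e_{\lambda(x)},x\rangle\ge\frac\gamma{4k}-\sigma=2\sigma.$$

*Case 3: $\|x-x'\|<\sigma$, and every leaf has mass less than $1/(4k)$.* Take the disjoint sets $U_1,\dots,U_k$ from Lemma 2.7. According to the form of $U_j$, put $f_j=e_\nu$ or $f_j=e_\nu-e_{\nu'}$. Then $\langle f_j,z_\lambda\rangle$ equals $\gamma$ for $\lambda\in U_j$ and $0$ otherwise. Let $a_j(x)=-f_j/\|f_j\|$. For $\lambda\notin U_j$,
$$\langle a_j(x),z_\lambda-x\rangle=\frac{\langle f_j,x\rangle}{\|f_j\|}\ge\frac{\gamma\mu(U_j)}{\sqrt2}-\sigma\ge\Big(\frac3{\sqrt2}-1\Big)\sigma\ge\sigma.$$
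A leaf belongs to at most one $U_j$, so (3.14) holds in this case too.

We next define the families. Divide $\{1,\dots,r+1\}$ into $k$ groups of at most $b$ indices, and let $j(i)$ be the group of $i$. Put $\hat c_i(x)=\sigma a_{j(i)}(x)$ for $i\le r+1$, and $\hat c_i=0$ for $i>r+1$. For a leaf $\lambda$ and $i\le r+1$, define
$$c_i^\lambda(x)=\begin{cases}\hat c_i(x),&\text{if }\langle a_{j(i)}(x),z_\lambda-x\rangle\ge\sigma,\\ z_\lambda-x,&\text{otherwise.}\end{cases}$$
Put $c_i^\lambda=0$ for $i>r+1$. Family $\lambda$ consists of the operators $S_i=I+2c_i^\lambda$, whose corrections are the $c_i^\lambda$.

For $i\le r+1$ and all $x\in H$,
$$\langle c_i^\lambda(x),z_\lambda-x\rangle\ge\|c_i^\lambda(x)\|^2,\qquad\|c_i^\lambda(x)\|\ge\min\{\sigma,\|x-z_\lambda\|\}.\tag{3.15}$$
Hence $\operatorname{Fix}(S_i)=\{z_\lambda\}$, $S_i$ is $0$-demicontractive, and $I-S_i$ is demiclosed at zero. Any $m-r$ indices include one that is at most $r+1$. So the family is $r$-redundant, with $\Gamma=\{z_\lambda\}$.

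For family $\lambda$, let the replies at $x$ be $\hat c_1(x),\dots,\hat c_m(x)$ if $\lambda(x)\ne\lambda$, and the true corrections otherwise. By (3.14), the false replies lie in a single group, so (3.2) holds. Moreover, (3.14) and (3.15) give
$$\lambda(x)\ne\lambda\quad\Longrightarrow\quad\|x-z_\lambda\|\ge\sigma>\varepsilon\ \text{ and }\ \operatorname{res}_r(x)\ge\sigma>\varepsilon.\tag{3.16}$$

Now run a deterministic method for at most $n$ rounds against the replies $\hat c_i$, which do not depend on $\lambda$. Its submitted points and its output determine at most $n+1$ leaves $\lambda(x)$. For every other leaf $\lambda$, the run on family $\lambda$ is identical, and it fails by (3.16).

For a randomized method, apply this to each value of the random seed and average over the seed and the leaves. ∎

**Remark 3.9.** (i) For $b=r=0$ the redundancy condition is automatic, and each search follows one path. Theorem 3.6 then gives the strong convergence asserted in [4, Theorem 3.6], with limit $q=P_\Gamma\phi(q)$.

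(ii) Unlike the comparison of subfamilies in [13], Theorem 3.6 allows every problem to give false replies infinitely often. Unlike the iterative methods in [12–16], it involves no condition number.

(iii) For fixed $b\ge1$ and $r\ge2b$, Lemma 3.5 and Theorem 3.8 show that the optimal worst-case number of rounds in $\ell^2$ is $2^{\Theta(R^2/\varepsilon^2)}$ as $R/\varepsilon\to\infty$. As $b$ and $r$ vary, the exponents in the two bounds differ by a factor $O(\log(r+1))$. We have not closed this gap.

## 4. Applications

In this section we specialize the results to four settings. The replies are subject only to (3.2).

### 4.1. Variational Inequality Problem

Given $V_j:Q\to H$, the $j$-th problem is to find $z\in Q$ with $\langle V_jz,y-z\rangle\ge0$ for all $y\in Q$.

**Theorem 4.1.** *Let $V_1,\dots,V_m$ be monotone and uniformly continuous on bounded sets, and let $2b<m$. Suppose that the problems have a common solution and are $2b$-redundant. Then Algorithm 3.3, with $r=2b$ and $h_j(x,y)=\langle V_jx,y-x\rangle$, converges strongly to the fixed point of $P_\Gamma\phi$.*

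*Proof.* Each $h_j$ is monotone, and we may take $g_j=V_j$. Uniform continuity on bounded convex sets makes $V_j$ bounded on them. Condition 3 follows from
$$h_j(x,y)-h_j(v,y)=\langle V_jx-V_jv,y-x\rangle+\langle V_jv,v-x\rangle.$$
Thus Assumption 1 holds, and Theorem 3.6 applies. ∎

### 4.2. Convex Minimization Problem

**Theorem 4.2.** *Let $f_1,\dots,f_m:H\to\mathbb R$ be convex, with $K$-Lipschitz gradients and a common minimizer. Let $2b<m$, and suppose that every sum of $m-2b$ of the functions has the same minimizers as $\sum_{i=1}^mf_i$. Run Algorithm 3.3 with $Q=H$, $r=2b$, $\phi\equiv u$ and $c_i=-\nabla f_i/K$. Then $\{t_n\}$ converges strongly to the minimizer of $\sum_if_i$ nearest to $u$.*

*Proof.* By the Baillon–Haddad theorem, $S_i=I-\frac2K\nabla f_i$ is nonexpansive. By Browder's principle, $I-S_i$ is then demiclosed at zero; see [21] for both results. With $\eta=0$, the correction of $S_i$ is $c_i$.

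Since there is a common minimizer, the minimizers of $\sum_{i\in J}f_i$ form the set $\bigcap_{i\in J}\operatorname{Fix}(S_i)$. So the family is $2b$-redundant, and Theorem 3.6 applies. ∎

**Remark 4.3.** Here the replies are scaled gradients, as in [12, 13]. No strong convexity is required, and $H$ may be infinite-dimensional.

### 4.3. Families with Defective Members

Suppose that nothing is assumed about an unknown set of at most $b$ members of (1.1). They may have no solution and may return any vectors. A missing reply is read as $0$.

**Theorem 4.4.** *Let $2b<m$. Suppose that the remaining members satisfy the hypotheses on $h_j$ and $S_k$ in Theorem 3.6 and are evaluated correctly. Suppose also that their common solution set $\Gamma'$ is nonempty and equals that of any $m-2b$ of them. Then Algorithm 3.3 with $r=2b$ converges strongly to the fixed point of $P_{\Gamma'}\phi$.*

*Proof.* For the analysis, replace each defective member by the fixed point problem of $P_{\Gamma'}$. The new family is $2b$-redundant with solution set $\Gamma'$, and the actual replies obey (3.2) for it. Apply Theorem 3.6. ∎

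### 4.4. Problems with an Error Bound

**Theorem 4.5.** *Under the hypotheses of Theorem 3.6, suppose that $d(x,\Gamma)\le\chi\operatorname{res}_r(x)$ on $Q$ for some $\chi>0$. Let $p_0\in Q$ and $R>0$ satisfy $d(p_0,\Gamma)\le R$, and choose*
$$p_{n+1}\in\operatorname{Search}\big(p_n,\ 2^{-n}R,\ 2^{-n-1}R/\chi\big).$$
*Then each step uses at most $T(2\chi)$ rounds, and there is $p\in\Gamma$ with $\|p_n-p\|\le2^{1-n}R$ for all $n$.*

*Proof.* Suppose that $d(p_n,\Gamma)\le2^{-n}R$. By Lemma 3.5, the search returns a nonempty set within $T(2\chi)$ rounds. The error bound then gives $d(p_{n+1},\Gamma)\le2^{-n-1}R$. Also $\|p_{n+1}-p_n\|\le2^{-n}R$. Induction and summation complete the proof. ∎

**Remark 4.6.** By (3.15), the families in Theorem 3.8(ii) satisfy this error bound with $\chi=2R/\varepsilon$. By (3.16), a deterministic method needs at least $2^{\beta^2\chi^2/1600-2}-1$ rounds in the worst case to come within distance $\varepsilon$ of their solutions. Thus a restriction of the form $\beta=O(1/\chi)$ is unnecessary for convergence, but the cost beyond it grows exponentially in $(\beta\chi)^2$.

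## 5. Numerical Examples

Both examples are computed exactly. In both, $N=0$, $m=3$, $b=1$, $r=2$ and $\eta=0$.

**Example 5.1.** Let $H=Q=\mathbb R$, $\phi=0$, $S_1x=S_3x=-x$ and $S_2x=x/2$. The family is $2$-redundant with $\Gamma=\{0\}$, and the corrections are $-x$, $-x/4$, $-x$. Let the third reply be replaced by $x/2$.

Discarding the longest reply and averaging the other two gives $x/8$. The corresponding viscosity iteration with parameter $1/(n+1)$ is
$$x_{n+1}=\frac n{n+1}\cdot\frac98\,x_n.$$
From $x_1=1$ it gives $x_n=(9/8)^{n-1}/n\to\infty$.

Now run Algorithm 3.3 with $t_0=1$, $R_1=2$ and $\varepsilon_n=2^{-n}$. Here $s=2$ and $L=1$, and a node enters $Y_n$ exactly when $|x|\le2\varepsilon_n$. One path moves from $1$ to $2\varepsilon_n$ by exceptional steps of length $\varepsilon_n$, and then reaches $0$ in four ordinary steps. Its final value of $w$ is at most $\varepsilon_n$, so $0\in Y_n$. Since $G_n(0)=0$ and $G_n(t)\ge t^2$, we get $t_n=0$ for every $n\ge1$.

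**Example 5.2.** Let $H=Q=\mathbb R^2$, let $a_1,a_2,a_3$ be unit vectors with sum zero, and put $z_k=-2a_k$. Then $\langle a_i,z_k\rangle=1$ for $i\ne k$.

Define family $k$ by $S_i=I+2c_i$, where $c_i(x)=z_k-x$, except that $c_i(0)=a_i$ for $i\ne k$. As in (3.15), this is a $2$-redundant family satisfying the hypotheses of Theorem 3.6, with $\Gamma=\{z_k\}$.

The replies $(a_1,a_2,a_3)$ at the origin contain exactly one false entry for each of the three families. For $y\neq0$,
$$\sum_{k=1}^3\|y-z_k\|^2=3\|y\|^2+12>\sum_{k=1}^3\|z_k\|^2.$$
So every move from the origin increases the distance to the solution for one of the families. A method whose submitted points never move away from the solution cannot leave the origin. This is why Algorithm 3.2 keeps several candidates.
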